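\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}

\title{The regulator problem for the strongly damped wave equation with a weighted
energy cost: the exact range of the Riccati equation}
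\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the strongly damped wave equation on a smooth bounded region, with square
integrable Dirichlet controls and a finite horizon. To the cost studied by Pandolfi we add
the elastic and the kinetic energy, with weights $a$ and $b$ which are arbitrary bounded
nonnegative functions of the distance from the boundary.

We prove that the usual Riccati equation holds, on sufficiently regular states, if and only
if $\int_0^r a=o(r^2)$ and $\int_0^r b=o(r^4)$ as $r\to0$. So it can fail although the
semigroup is holomorphic. When $a(r)=r$ and $b(r)=r^3$ near $0$, its quadratic term must be
divided by $3$. For an equivalent cost, the optimal control of a smooth state can have no
limit at the initial time. These facts follow from a renormalized Riccati equation which we
prove for all such weights, the unweighted mechanical energy included.
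\end{abstract}

\medskip
\textbf{2020 Mathematics Subject Classification.} Primary 49N10. Secondary 93C20, 47A68.

\section{Introduction}

Let $\Omega\subseteq\R^d$ be a bounded region with $C^\infty$ boundary and let $\rho(x)$ be
the distance of $x$ from $\partial\Omega$. Put $H=L^2(\Omega)$ and $U=L^2(\partial\Omega)$.
We consider the system
\begin{subequations}\label{problem}
\begin{equation}\label{wave}
v''=\Delta v+\Delta v'\ \text{ in }\Omega,\qquad v=u\ \text{ on }\partial\Omega,\qquad
v(0)=v_0,\quad v'(0)=v_1
\end{equation}
and we minimize over $u\in L^2(0,T;U)$ the cost
\begin{equation}\label{cost}
\int_0^T\bigl[Q+\|u\|_U^2\bigr]\dd t,\qquad
Q=\int_\Omega\bigl[|v|^2+a(\rho)|\nabla v|^2+b(\rho)|v'|^2\bigr]\dd x .
\end{equation}
\end{subequations}
\emph{Throughout the paper, $a$ and $b$ are bounded nonnegative Borel functions on
$(0,+\infty)$.} Some controls may have infinite cost.

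The case $a=b=0$ is the subject of Pandolfi's paper~\cite{P}. There the optimal control is
shown to be continuous and equal to $-\cB^*P(t)\St(t)$, where $\St$ is the state, $\cA$ and
$\cB$ are the operators of the state equation and
\begin{equation}\label{classical}
\la P'(t)\St,\St\ra+2\re\la P(t)\St,\cA\St\ra+Q(\St)=\|\cB^*P(t)\St\|_U^2 .
\end{equation}
That cost contains no part of the mechanical energy. We ask how much of the energy can be
added before~(\ref{classical}) becomes false, and what replaces it afterwards.

It is known from the work of Staffans~\cite{S}, M.~Weiss and G.~Weiss~\cite{WW} and G.~Weiss
and Zwart~\cite{WZ} that the quadratic term of a Riccati equation may need a correction. We
borrow from these papers the idea of finding the correction by spectral factorization. The
earlier literature is discussed in Sect.~\ref{sec:comparison}, after the proofs.

\subsection{Summary of the results}

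\subsubsection*{Step 1: the cost of a rapidly oscillating control}
Let $\hat a$ and $\hat b$ be the Laplace transforms of the weights. For $\omega>0$ and
$\sigma>0$ we put
\begin{equation}\label{mN}
\begin{split}
m(\omega)&=1+\omega\,\hat a(\sqrt{2\omega})+\omega^2\,\hat b(\sqrt{2\omega}),\\
N(\sigma)&=\exp\Bigl(\frac2\pi\int_0^\infty
\frac{\sigma\log m(\omega)}{\sigma^2+\omega^2}\dd\omega\Bigr).
\end{split}
\end{equation}
A control of high frequency $\omega$ creates a boundary layer, whose energy multiplies the
cost of the control by $m(\omega)$. Sect.~\ref{sec:factor} makes this precise and constructs a
causal change of the control which normalizes the cost.

\subsubsection*{Step 2: a Riccati equation for all the weights}
Let $\cB_\sigma=\sigma(\sigma-\cA)^{-1}\cB$. Let $X_0$ be the set of the states with
displacement in $H^2(\Omega)\cap H^1_0(\Omega)$ and velocity in $H_0^1(\Omega)$. For
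$\St\in X_0$ and $t<T$, the left side of~(\ref{classical}), with $P'$ the right derivative,
is equal to
\[
\Bigl\|\lim_{\sigma\to+\infty}N(\sigma)^{-1/2}\,\cB_\sigma^*P(t)\St\Bigr\|_U^2 .
\]
The limit exists in $H^{-1/2}(\partial\Omega)$ and belongs to $U$. We also characterize the
optimal control by a condition on the current state (Theorem~\ref{main} and
Corollary~\ref{cor}).

\subsubsection*{Step 3: the exact range of Eq.~(\ref{classical})}
Eq.~(\ref{classical}) holds for all $t\in[0,T)$ and $\St\in X_0$ if and only if
\begin{equation}\label{small}
\int_0^r a(s)\dd s=o(r^2)\quad\text{and}\quad\int_0^r b(s)\dd s=o(r^4)\qquad(r\to0^+).
\end{equation}
Here $\cB^*P$ is the limit of $\cB^*_\sigma P$. When~(\ref{small}) fails, no other
interpretation of $\cB^*P$ gives both~(\ref{classical}) and the initial value of the optimal
control (Theorem~\ref{range}).

\subsubsection*{Step 4: examples}
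Sect.~\ref{sec:examples} shows three kinds of failure. The quadratic term may acquire a
constant factor. The optimal control of a smooth state may oscillate at the initial time.
Finally, when $a=b=1$ there are smooth states for which $\cB_\sigma^*P(t)\St$ diverges
like $\sigma^{3/4}$.

\section{The state, the output and the value function}

All the spaces are complexified and $\la s\ra=1+|s|$. Let $A$ be the Dirichlet laplacian in
$H$. Let $D$ be the harmonic extension, which maps $H^\alpha(\partial\Omega)$ continuously to
$H^{\alpha+1/2}(\Omega)$ for $\alpha\ge0$. In~\cite{P}, Eq.~(\ref{wave}) is interpreted as the
equation with memory
\[
v'=A(v-Du)+v+y,\qquad y(t)=e^{-t}\hat y-\int_0^te^{-(t-s)}v(s)\dd s ,
\]
where $\hat y=v_1-v_0-\Delta v_0$. The state used there consists of $v(t)$, the past of $v$
and $e^{-t}\hat y$. The last two act on the future only through $y(t)$. So we use the state
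$\St=(v,y)\in H\times H$, which solves
\begin{equation}\label{state}
\St'=\cA\St+\cB u,\qquad \cA=\begin{bmatrix}A+I&I\\-I&-I\end{bmatrix},\qquad
\cB=\begin{bmatrix}-AD\\0\end{bmatrix}=-\cA\begin{bmatrix}D\\-D\end{bmatrix}.
\end{equation}
The velocity is $\Delta v+v+y$, so that $Q$ is a function of the state. The left side
of~(\ref{classical}) is $Q$ plus the derivative of the value function along the uncontrolled
trajectory. Hence it does not depend on which of the two states is used.

The operator $\cA$, with domain $\Dom A\times H$, is a bounded perturbation of a nonpositive
selfadjoint operator. So it generates a holomorphic semigroup. The semigroup is exponentially
stable, because the spectrum of $\cA$ consists of $-1$ and of the roots of
$s^2+\lambda s+\lambda$, with $\lambda$ an eigenvalue of $-A$.

\subsection{The map from the control to the output}

The \emph{output} of a trajectory is $(u,v,\sqrt{a(\rho)}\,\nabla v,\sqrt{b(\rho)}\,v')$. The
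cost is the square of its norm in $L^2(0,T;Y)$, where
$Y=U\times H\times L^2(\Omega;\mathbb{C}^d)\times H$. We denote by $\iota:U\to Y$ the
inclusion of the first factor.

For $\re s\ge0$ we put $\zeta=s^2/(1+s)=s+O(1)$ and $D_\zeta=D-\zeta(\zeta-A)^{-1}D$. So
$w=D_\zeta\psi$ solves $\Delta w=\zeta w$ with boundary value $\psi$. We have
$(s-\cA)^{-1}\cB=(D_\zeta,-(1+s)^{-1}D_\zeta)$ and the transfer function is
\[
G(s)\psi=\bigl(\psi,\ D_\zeta\psi,\ \sqrt{a(\rho)}\,\nabla D_\zeta\psi,\
s\sqrt{b(\rho)}\,D_\zeta\psi\bigr).
\]
We use the following standard estimates, in which $k=0,1,2$, $\Omega'\Subset\Omega$ and $n$
is arbitrary:
\begin{subequations}
\begin{gather}
\|(\zeta-A)^{-1}\|_{H\to H^k(\Omega)}\le C\la s\ra^{k/2-1},\qquad
\|D_\zeta\|_{U\to H}\le C\la s\ra^{-1/4},\label{resolvent}\\
\|D_\zeta\|_{U\to H^1(\Omega')}\le C_{n,\Omega'}\la s\ra^{-n}.\label{interior}
\end{gather}
\end{subequations}
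The second one follows from $D_\zeta^*=-\partial_\nu(\bar\zeta-A)^{-1}$ and the trace
inequality. The third one follows by iterating
$\theta D_\zeta=-(\zeta-A)^{-1}[\Delta,\theta]D_\zeta$ with $\theta\in C_c^\infty(\Omega)$.

Let $\Lambda$ be the Fourier multiplier with symbol $G(i\omega)$. For $u\in L^2(\R;U)$,
$\Lambda u$ is the output of the trajectory $\int_{-\infty}^te^{(t-s)\cA}\cB u(s)\dd s$.
By~(\ref{interior}), its interior components depend continuously on $u$ in
$L^2(\R\times\Omega')$. So $\Lambda$ is closed on
$\Dom\Lambda=\{u:\Lambda u\in L^2(\R;Y)\}$. Its range is closed, since $\iota^*\Lambda u=u$.

We put $V=\{\psi\in U: G(0)\psi\in Y\}$, with norm $\|G(0)\psi\|_Y$. This space contains
$H^{1/2}(\partial\Omega)$. From~(\ref{resolvent}) and
$\partial_\zeta^kD_\zeta=(-1)^kk!(\zeta-A)^{-k}D_\zeta$ we get
\[
\bigl\|\partial_\omega^k[G(i\omega)-G(0)]\bigr\|_{U\to Y}\le C_k\la\omega\ra^{3/4-k},
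\qquad k\ge0.
\]
So $\Lambda-G(0)$ is a pseudodifferential operator of order $3/4$ in $t$, with an operator
valued symbol. Let $\chi(t)$ be real with $\chi'\in C_c^\infty(\R)$, and put
$C_\chi=\Lambda\chi-\chi\Lambda$. The operator $G(0)$ commutes with $\chi$. By the symbolic
calculus~\cite[Sect.~18.1]{H}, $C_\chi$ has order $-1/4$ and is smoothing off the support of
$\chi'$. That is, if $\chi_1\in C_c^\infty(\R)$ equals $1$ near this support,
\begin{equation}\label{comm}
\|C_\chi w\|_{H^{\alpha+1/4}(\R;Y)}\le
C\bigl(\|\chi_1w\|_{H^\alpha(\R;U)}+\|w\|_{L^2(\R;U)}\bigr),\qquad\alpha\ge0 .
\end{equation}
The same holds for $C_\chi^*$, with $U$ and $Y$ exchanged.

\subsection{Regular states}

\begin{Definition}{\rm
A state $(v,y)$ is \emph{regular} if $v-D\phi\in\Dom A$ for some $\phi\in V$ and its velocity
belongs to $H^{1/2}(\Omega)$. We write $\phi=\gamma_0v$.

A trajectory on $[t_0,T)$ is \emph{regular} if it starts from a regular state, its cost is
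finite, $u\in C^\infty([t_0,T);V)$ and $u(t_0)=\gamma_0v(t_0)$.}
\end{Definition}
The states in $X_0$ are regular, and so are those with $v,y\in C^\infty(\overline\Omega)$.

\begin{Lemma}\label{traj}
Let $\St(t_0)\in H\times H$, let $u\in L^2(t_0,T;U)\cap C^\infty((t_0,T);V)$ and let $h$ be
the output.
\begin{enumerate}
\item For $t\in(t_0,T)$ the state $\St(t)$ is regular and $\gamma_0v(t)=u(t)$. Moreover
$h\in C^\infty((t_0,T);Y)$.
\item If $\St(t_0)$ is regular, $u\in C^\infty([t_0,T);V)$ and $u(t_0)=\gamma_0v(t_0)$, then
$h\in H^{2/3}(t_0,T';Y)$ for every $T'<T$.
\end{enumerate}
\end{Lemma}
\Proof By~(\ref{state}), $x=\St-(Du,-Du)$ solves $x'=\cA x-(Du',-Du')$. The semigroup is
holomorphic, so $x\in C^\infty((t_0,T);\Dom\cA)$. This gives the first statement. In the
second case $x(t_0)\in\Dom\cA$ and
$x'(t_0)\in H^{1/2}(\Omega)\times H\subseteq\Dom(-\cA)^{1/5}$. Hence $\|x''\|$, $\|\cA x'\|$
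and $\|h'\|_Y$ are $O((t-t_0)^{-4/5})$. So $h\in W^{1,6/5}\subseteq H^{2/3}$.\fine

We may apply the lemma with a larger $T$. Then we see that every regular state starts a
regular trajectory, namely the one with the constant control $\gamma_0v$.

\subsection{The value function}

Let $W_\tau(\St)$ be the infimum of the cost on $(\tau,T)$ when $\St(\tau)=\St$. The cost is
convex and lower semicontinuous in $u$ and it contains $\|u\|^2$. So a unique optimal control
$u^+$ exists whenever $W_\tau(\St)<+\infty$. A square integrable output $e$ is the optimal one
if and only if
\begin{equation}\label{orth}
\int_\tau^T\la e,\Lambda w\ra_Y\dd t=0\quad
\begin{array}{l}\text{for every $w\in L^2(\R;U)$ which vanishes for $t<\tau$}\\
\text{and satisfies $\Lambda w\in L^2(\tau,T;Y)$.}\end{array}
\end{equation}
The function $W_\tau$ is a quadratic form on the linear space where it is finite. We denote
its polar form by $\la P(\tau)\St,\St_1\ra$. By~(\ref{orth}),
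\begin{equation}\label{polar}
\la P(\tau)\St,\St_1\ra=\int_\tau^T\la e,e_1\ra_Y\dd t ,
\end{equation}
where $e$ is the optimal output of $\St$ and $e_1$ is \emph{any} square integrable output
of $\St_1$.

For $\sigma>0$ and $\psi\in V$ the state $\cB_\sigma\psi=\sigma(\sigma-\cA)^{-1}\cB\psi$ is
reached at time $\tau$ by the control
\begin{equation}\label{test}
w_\sigma(t)=\sigma e^{-\sigma|t-\tau|}\psi ,\qquad t\in\R,
\end{equation}
and $\|\Lambda w_\sigma\|_{L^2(\R;Y)}\le C_\sigma\|\psi\|_V$. So we can define
$\cB_\sigma^*P(\tau)\St\in H^{-1/2}(\partial\Omega)$ by
\[
\la\cB^*_\sigma P(\tau)\St,\psi\ra=\la P(\tau)\St,\cB_\sigma\psi\ra .
\]
We put $\cB^*P(\tau)\St=\lim_{\sigma\to+\infty}\cB^*_\sigma P(\tau)\St$ when this limit exists
in $H^{-1/2}(\partial\Omega)$. This is the usual Yosida extension. It agrees with the ordinary
meaning of $\cB^*$ when $P(\tau)\St\in\Dom(-\cA^*)^\gamma$ with $\gamma>3/4$.

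\section{An approximate factorization of the cost}\label{sec:factor}

Let $\Delta_0$ be the Laplace--Beltrami operator of $\partial\Omega$ ($\Delta_0=0$ if $d=1$).
Let $\{\psi_j\}$ be an orthonormal basis of $U$ with $-\Delta_0\psi_j=\mu_j\psi_j$. For
$\omega\in\R$ we denote by $Z$ and $\Pi$ the diagonal operators with entries
\begin{equation}\label{Pi}
\begin{split}
Z_j&=(1+\mu_j+i\omega)^{1/2},\\
\Pi_j(\omega)&=1+(|Z_j|^2+\mu_j)\,\hat a(2\re Z_j)+\omega^2\,\hat b(2\re Z_j).
\end{split}
\end{equation}
Note that $\re Z_j\ge|Z_j|/\sqrt2$ and $|Z_j|^2\ge\max\{|\omega|,1+\mu_j\}$. The next lemma
is proved in the Appendix.

\begin{Lemma}\label{layer}
Let $\omega\in\R$ and $\psi\in U$. The norms $\|G(i\omega)\psi\|_Y$ and $\|\Pi^{1/2}\psi\|_U$
are both finite or both infinite. If they are finite then
\begin{equation}\label{layerineq}
\Bigl|\,\|G(i\omega)\psi\|_Y-\|\Pi^{1/2}\psi\|_U\Bigr|\le
C\bigl\||Z|^{-1/2}\Pi^{1/2}\psi\bigr\|_U ,
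\end{equation}
where $C$ depends neither on $\omega$ nor on $\psi$.
\end{Lemma}
The two norms are therefore equivalent, uniformly in $\omega$. In fact $\Pi_j$ is bounded
where $|Z_j|$ is bounded. So the right side of~(\ref{layerineq}) is at most
$\frac12\|\Pi^{1/2}\psi\|+C'\|\psi\|$, and $\|\psi\|\le\|G(i\omega)\psi\|$.

We compare $\Pi_j$ with $m$. The functions $\hat a$ and $\hat b$ are nonincreasing and
$O(1/p)$. Moreover $2\re Z_j\ge\sqrt{2|\omega|}$, and for fixed $j$ the difference is
$O(|\omega|^{-1/2})$. The half line $r>1$ gives an exponentially small contribution to the
Laplace integrals. Hence
\begin{equation}\label{Pim}
1\le\Pi_j(\omega)\le C(1+\mu_j)^{1/2}m(|\omega|)\le C_j\la\omega\ra^{3/2},\qquad
\lim_{\omega\to+\infty}\frac{\Pi_j(\omega)}{m(\omega)}=1 .
\end{equation}
We also have $\Pi_j(\omega)\le2m\bigl(2(\re Z_j)^2\bigr)$. So the functions $\Pi_j$ are
uniformly bounded when $m$ is bounded.

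The function $\Pi_j$ is even. We introduce the outer function
\[
\Xi_j(s)=\exp\Bigl(\frac1\pi\int_0^\infty\frac{s\log\Pi_j(\omega)}{s^2+\omega^2}
\dd\omega\Bigr),\qquad\re s>0 .
\]
It satisfies $|\Xi_j(i\omega)|^2=\Pi_j(\omega)$ and $1\le|\Xi_j(s)|\le C_j|1+s|^{3/4}$.
By~(\ref{Pim}), for real $\sigma>0$,
\begin{equation}\label{XiN}
\Xi_j(\sigma)\le C(1+\mu_j)^{1/4}N(\sigma)^{1/2},\qquad
\lim_{\sigma\to+\infty}N(\sigma)^{-1/2}\,\Xi_j(\sigma)=1 .
\end{equation}
Let $\Xi(s)$ be the diagonal operator with entries $\Xi_j(s)$, and let $\Xi$ be the Fourier
multiplier with symbol $\Xi(i\omega)$. The functions $1/\Xi_j(s)$ and $\Xi_j(s)/(1+s)$ are
bounded and holomorphic in the right half plane. So $\Xi^{-1}$ and $\Xi$ are \emph{causal:}
they preserve the property of vanishing on a left half line. Together with
Lemma~\ref{layer}, this gives:

\begin{Lemma}\label{factor}
The operator $\Xi$ is a bijection from $\Dom\Lambda$ onto $L^2(\R;U)$. The Fourier multiplier
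$\cT=\Lambda\Xi^{-1}$ is causal, bounded and bounded from below. We have
$\cT^*\cT=I+\cR$, where the symbol of $\cR$ satisfies
$\|\cR(\omega)\|_{U\to U}\le C\la\omega\ra^{-1/4}$.
\end{Lemma}

Let $\psi$ in~(\ref{test}) be a finite combination of the $\psi_j$. Causality gives
\begin{equation}\label{expo}
\Xi w_\sigma=\Xi(\sigma)w_\sigma,\qquad\Lambda w_\sigma=G(\sigma)w_\sigma
\qquad\text{on }(-\infty,\tau).
\end{equation}
As $\cT$ is bounded and causal, it follows that, with $C$ independent of $\sigma$,
\begin{equation}\label{real}
\|G(\sigma)\psi\|_Y\le C\|\Xi(\sigma)\psi\|_U .
\end{equation}

\section{The dissipation equality and the renormalized Riccati equation}

First we prove that optimality implies smoothness inside the time interval.

\begin{Lemma}\label{smooth}
Let $u\in L^2(\R;U)$ and $h\in C^\infty((\tau,T);Y)$. Let $e\in L^2(\R;Y)$ vanish for $t>T$,
be equal to $h+\Lambda u$ on $(\tau,T)$ and satisfy~(\ref{orth}). Then
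$e\in C^\infty((\tau,T);Y)$ and $u\in C^\infty((\tau,T);V)$.

On a compact subinterval, their derivatives are bounded in terms of $\|e\|_{L^2}$,
$\|u\|_{L^2}$ and the derivatives of $h$ on a fixed neighborhood of the subinterval.
\end{Lemma}
\Proof Let $\cP$ be the orthogonal projection on the range of $\Lambda$. It commutes with the
translations, so it is bounded on every $H^\alpha(\R;Y)$. Let $\chi\in C_c^\infty(\tau,T)$.
Then
\begin{equation}\label{loc}
\chi e=\Lambda(\chi u)+\chi h-C_\chi u ,
\end{equation}
and in particular $\chi u\in\Dom\Lambda$. For $w\in\Dom\Lambda$, condition~(\ref{orth}) gives
\[
\la\chi e,\Lambda w\ra=\la e,\Lambda(\chi w)-C_\chi w\ra=-\la\iota C_\chi^*e,\Lambda w\ra .
\]
These two equalities show that
\[
\chi e=(I-\cP)(\chi h-C_\chi u)-\cP\iota C_\chi^*e .
\]
Recall that $u=\iota^*(e-h)$ on $(\tau,T)$. By~(\ref{comm}), if
$e\in H^\alpha_{\rm loc}(\tau,T;Y)$ then $e\in H^{\alpha+1/4}_{\rm loc}(\tau,T;Y)$, with the
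corresponding bounds. So $e$ and $u$ are smooth with values in $Y$ and $U$. Finally
$G(0)u=e-h-(\Lambda-G(0))u$ is smooth on $(\tau,T)$, because $\Lambda-G(0)$ is
pseudolocal.\fine

We can now prove the main result.

\begin{Theorem}\label{main}
Let $\tau\in[0,T)$ and let $\St=(v,y)$ be a regular state.
\begin{enumerate}
\item The limit
\begin{equation}\label{F}
\cF(\tau)\St=\lim_{\sigma\to+\infty}N(\sigma)^{-1/2}
\bigl[\cB_\sigma^*P(\tau)\St+\gamma_0v\bigr]
\end{equation}
exists in $H^{-1/2}(\partial\Omega)$ and belongs to $U$. If $m$ is bounded, the convergence
is in $U$.
\item The optimal control of $\St$ on $(\tau,T)$ satisfies, in $U$ and for
$\sigma\to+\infty$,
\begin{equation}\label{abel}
\sigma\int_\tau^Te^{-\sigma(t-\tau)}u^+(t)\dd t=\gamma_0v-N(\sigma)^{-1/2}\cF(\tau)\St+o(1).
\end{equation}
\item Along every regular trajectory on $[t_0,T)$, the function $W_t(\St(t))$ is of class
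$C^1$ and
\begin{equation}\label{dissipation}
\frac{\rm d}{{\rm d}t}W_t(\St(t))+Q(\St(t))+\|u(t)\|_U^2=\|\cF(t)\St(t)\|_U^2 .
\end{equation}
\end{enumerate}
\end{Theorem}
\Proof We fix a regular trajectory on $[t_0,T)$, with control $u$ and output $h$, and a time
$T_0\in(t_0,T)$. It is sufficient to prove the statements for $\tau\in[t_0,T_0]$ and
$\St=\St(\tau)$. By Lemma~\ref{traj} we can extend $h$ to the left of $t_0$ so that
$h\in H^{2/3}(-\infty,T';Y)$ for all $T'<T$. In particular $h$ is continuous.

Let $u_\tau$ be the optimal control of $\St(\tau)$ minus $u$, extended by zero outside
$(\tau,T)$. Put $e_\tau=\one_{(-\infty,T)}(h+\Lambda u_\tau)$. Then $e_\tau$
satisfies~(\ref{orth}) and
\begin{equation}\label{E}
\|e_\tau\|^2_{L^2(\R;Y)}=\int_{-\infty}^\tau\|h\|_Y^2\dd t+W_\tau(\St(\tau))
\le\|h\|^2_{L^2(-\infty,T;Y)} .
\end{equation}
We fix a smooth real $\chi$ equal to $1$ near $(-\infty,T_0]$ and to $0$ near $[T,+\infty)$.
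Equality~(\ref{loc}) holds for $e_\tau$, $u_\tau$ and this $\chi$. So
$\chi u_\tau\in\Dom\Lambda$ and we can define
\[
F_\tau=\Xi(\chi u_\tau)-\cT^*e_\tau .
\]
This function is bounded in $L^2(\R;U)$, uniformly in $\tau$. Its first addendum vanishes for
$t<\tau$ by causality. The second one vanishes for $t>\tau$, by~(\ref{orth}) and the
causality of $\Xi^{-1}$. Therefore
\begin{equation}\label{split}
\Xi(\chi u_\tau)=\one_{(\tau,+\infty)}F_\tau,\qquad
\cT^*e_\tau=-\one_{(-\infty,\tau)}F_\tau .
\end{equation}

\emph{The functions $F_\tau$ are bounded in $H^{2/3}(\R;U)$.} Let $w\in\Dom\Lambda$. We
apply~(\ref{orth}) to $(1-\chi)w$ and then we use~(\ref{loc}). We find
\[
\la e_\tau,\Lambda w\ra=\la e_\tau,\Lambda(\chi w)\ra
=\la\Lambda(\chi u_\tau)+f_\tau,\Lambda w\ra,\qquad
f_\tau=\chi h-C_\chi u_\tau+\iota C^*_\chi e_\tau .
\]
The support of $\chi'$ is a compact subset of $(T_0,T)$. So Lemma~\ref{smooth}
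and~(\ref{comm}) show that $f_\tau$ is bounded in $H^{2/3}(\R;Y)$, uniformly in $\tau$. By
Lemma~\ref{factor}, $\cT^*e_\tau=(I+\cR)\Xi(\chi u_\tau)+\cT^*f_\tau$, that is
\[
F_\tau=-\cR\bigl(\one_{(\tau,+\infty)}F_\tau\bigr)-\cT^*f_\tau .
\]
The multiplier $\cT^*$ preserves the Sobolev spaces and $\cR$ gains $1/4$ of a derivative.
Multiplication by $\one_{(\tau,+\infty)}$ is bounded on $H^\alpha$ for $0\le\alpha<1/2$, with
norm independent of $\tau$. We use this successively with $\alpha=0$, $1/4$ and $5/12$, and we
get the claim. In particular $F_\tau$ is continuous across $t=\tau$.

\emph{The derivative of the value function.} Let $t_0\le\tau<\tau'\le T_0$. By~(\ref{orth}),
$e_\tau$ is orthogonal to $e_{\tau'}-e_\tau$, and $e_{\tau'}$ is orthogonal to
$\Lambda(u_{\tau'}-(1-\chi)u_\tau)$. Using~(\ref{split}) we get
\begin{equation}\label{increment}
\|e_{\tau'}\|^2-\|e_\tau\|^2=\|e_{\tau'}-e_\tau\|^2
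=-\la e_{\tau'},\Lambda(\chi u_\tau)\ra
=\int_\tau^{\tau'}\la F_{\tau'}(t),F_\tau(t)\ra_U\dd t .
\end{equation}
The right side is $O(\tau'-\tau)$. So $e_\tau$ and $u_\tau$ depend continuously on $\tau$ in
$L^2$. By~(\ref{loc}) and Lemma~\ref{factor} the same is true of $F_\tau$. Interpolation with
the bound in $H^{2/3}$ shows that $\tau\mapsto F_\tau$ is continuous in the uniform norm.
Now~(\ref{E}) and~(\ref{increment}) show that $W_\tau(\St(\tau))$ is of class $C^1$ and
\begin{equation}\label{predis}
\frac{\rm d}{{\rm d}\tau}W_\tau(\St(\tau))+\|h(\tau)\|_Y^2=\|F_\tau(\tau)\|^2_U .
\end{equation}

\emph{The identification of $F_\tau(\tau)$.} For a function $g$ we write
$[g]_\sigma=\sigma\int_{-\infty}^\tau e^{\sigma(t-\tau)}g(t)\dd t$. Let $\psi$ be a finite
combination of the $\psi_j$. From~(\ref{polar}), (\ref{split}) and~(\ref{expo}),
\begin{align*}
\la P(\tau)\St,\cB_\sigma\psi\ra
&=\la e_\tau,\Lambda w_\sigma\ra-\int_{-\infty}^\tau\la h,\Lambda w_\sigma\ra_Y\dd t\\
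&=-\la[F_\tau]_\sigma,\Xi(\sigma)\psi\ra_U-\la[h]_\sigma,G(\sigma)\psi\ra_Y .
\end{align*}
As $\sigma\to+\infty$ we have $[F_\tau]_\sigma\to F_\tau(\tau)$ and $[h]_\sigma\to h(\tau)$.
The first component of $h(\tau)$ is $\gamma_0v$. Its other components can be approximated in
$L^2$ by functions with compact support in $\Omega$. We use~(\ref{interior}) for these
functions and~(\ref{real}) for the errors. Since $\|\psi\|\le\|\Xi(\sigma)\psi\|$, we obtain,
uniformly in $\psi$,
\[
\la[h]_\sigma,G(\sigma)\psi\ra_Y=\la\gamma_0v,\psi\ra_U+o(1)\|\Xi(\sigma)\psi\|_U .
\]
Hence
\[
\cB_\sigma^*P(\tau)\St+\gamma_0v=-\Xi(\sigma)\bigl(F_\tau(\tau)+\epsilon_\sigma\bigr),
\qquad\|\epsilon_\sigma\|_U\to0 .
\]
By~(\ref{XiN}), the operators $N(\sigma)^{-1/2}\Xi(\sigma)$ are uniformly bounded from $U$ to
$H^{-1/2}(\partial\Omega)$ and converge strongly to the inclusion. If $m$ is bounded, this is
true from $U$ to $U$. So the first statement holds with $\cF(\tau)\St=-F_\tau(\tau)$,
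and~(\ref{predis}) is the third statement.

Finally we take the Laplace transform of the first equality in~(\ref{split}):
\[
\sigma\int_\tau^Te^{-\sigma(t-\tau)}\chi u_\tau\dd t
=\Xi(\sigma)^{-1}\bigl(F_\tau(\tau)+o(1)\bigr).
\]
The operators $\Xi(\sigma)^{-1}-N(\sigma)^{-1/2}I$ have norm at most $1$ and converge strongly
to zero. As $u^+=u+\chi u_\tau$ near $\tau$, we get~(\ref{abel}).\fine

For $\St\in X_0$ we denote the left side of~(\ref{classical}) by
\[
\cL(t,\St)=\frac{{\rm d}^+}{{\rm d}t}W_t(\St)+2\re\la P(t)\St,\cA\St\ra+Q(\St).
\]

\begin{Corollary}\label{cor}
The following properties hold.
\begin{enumerate}
\item For $t\in[0,T)$ and $\St\in X_0$, the right derivative above exists and
\begin{equation}\label{riccati}
\cL(t,\St)=\|\cF(t)\St\|^2_U .
\end{equation}
\item Let $W_{t_0}(\St(t_0))<+\infty$. A control of finite cost is optimal if and only if it
belongs to $C^\infty((t_0,T);V)$ and $\cF(t)\St(t)=0$ for every $t\in(t_0,T)$.
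\end{enumerate}
\end{Corollary}
\Proof The space $X=H_0^1(\Omega)\times H$ is the interpolation space
$(H\times H,\Dom\cA)_{1/2,2}$. So the semigroup is strongly continuous on $X$, and the domain
of its generator there is $X_0$. Moreover the uncontrolled trajectories issued from $X$ belong
to $L^2(0,T;\Dom\cA)$. Hence the forms $W_t$ are uniformly bounded on $X$.
By~(\ref{dissipation}) with $u=0$,
\[
W_{t+\epsilon}(\St)+2\epsilon\re\la P(t+\epsilon)\St,\cA\St\ra-W_t(\St)
=\epsilon\bigl(\|\cF(t)\St\|^2-Q(\St)\bigr)+o(\epsilon).
\]
In particular $W_t(\St)$ is right continuous for $\St\in X_0$. By density and polarization,
$\la P(t)\St,\St_1\ra$ is right continuous for all $\St,\St_1\in X$. We divide by $\epsilon$
and we get~(\ref{riccati}).

The optimal control belongs to $C^\infty((t_0,T);V)$ by Lemma~\ref{smooth}, used with $h$
equal to the uncontrolled output. Consider any control of finite cost in this class. Its
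trajectory is regular on $[t_1,T)$ for every $t_1>t_0$, and $W_t(\St(t))\to0$ as $t\to T$.
By~(\ref{dissipation}), its cost on $(t_1,T)$ is
\[
W_{t_1}(\St(t_1))+\int_{t_1}^T\|\cF(t)\St(t)\|^2\dd t .
\]
So the condition is necessary, by Bellman's principle. Conversely, if it holds then the output
satisfies the equality in~(\ref{orth}) for the functions $w$ which vanish up to some time
$t_1>t_0$. We apply this to $w(\cdot-\epsilon)$ and we let $\epsilon\to0^+$. This
gives~(\ref{orth}) with $\tau=t_0$.\fine

\section{The range of validity of the usual Riccati equation}

The negative results require a state on which~(\ref{riccati}) is not the equality $0=0$. Let
$\varphi_n$ be the eigenfunctions of $-A$, with eigenvalues $\lambda_n$ and $\varphi_1>0$. Let
$E_n\subseteq X_0$ be the set of the states whose two components are multiples of $\varphi_n$.
These states belong to $C^\infty(\overline\Omega)^2$, and $E_n$ is invariant under $\cA$.

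\begin{Lemma}\label{nonzero}
There exist $\tau\in[0,T)$, $n$ and $\St\in E_n$ such that $\cF(\tau)\St\ne0$.
\end{Lemma}
\Proof Otherwise, by Corollary~\ref{cor}, the zero control is optimal on $(0,T)$ for every
state in every $E_n$. Let $h$ be the output of an uncontrolled trajectory in $E_n$. Then $h'$
is such an output too. For $w\in C_c^\infty((0,T);V)$, condition~(\ref{orth}) gives
\[
\la h(T),(\Lambda w)(T)\ra_Y
=\int_0^T\bigl[\la h',\Lambda w\ra_Y+\la h,\Lambda w'\ra_Y\bigr]\dd t=0 .
\]
We choose the trajectory with displacement $\varphi_n$ and velocity $0$ at time $T$. Let
$z\in H^1_0(\Omega)$ be the displacement produced by $w$ at time $T$. Then
\[
\int_\Omega\bigl[\varphi_n\bar z+a(\rho)\nabla\varphi_n\cdot\nabla\bar z\bigr]\dd x=0
\qquad\text{for every }n .
\]
The span of the $\varphi_n$ is dense in $H_0^1(\Omega)$, so $z=0$. On the other hand,
projecting~(\ref{state}) on $E_1$ we have
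\[
\la z,\varphi_1\ra=\lambda_1\int_0^Tk(T-t)\la Dw(t),\varphi_1\ra\dd t
\]
with $k$ continuous and $k(0)=1$. This is positive if $w$ is nonnegative, nonzero, constant
in $x$ and supported near $T$. We have a contradiction.\fine

First we consider the case that $m$ is bounded. Then $\Dom\Lambda=L^2(\R;U)$, and from a
regular state every square integrable control has finite cost.

\begin{Theorem}\label{critical}
Let $m$ be bounded.
\begin{enumerate}
\item Assume that $\lim_{\omega\to+\infty}m(\omega)=1+\kappa$. Let $\tau\in[0,T)$ and let
$\St=(v,y)$ be regular. Then $\cB^*P(\tau)\St$ exists and belongs to $U$. The optimal control
is continuous on $[\tau,T)$ and
\begin{equation}\label{feedback}
u^+(\tau)=\frac{\kappa\,\gamma_0v-\cB^*P(\tau)\St}{1+\kappa}\,.
\end{equation}
If $\St\in X_0$ then
\begin{equation}\label{anomalous}
\cL(\tau,\St)=\frac1{1+\kappa}\,\|\cB^*P(\tau)\St\|_U^2 .
\end{equation}
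\item Assume that $m$ has no limit at $+\infty$. For the time and the smooth state of
Lemma~\ref{nonzero}, $\cB^*P(\tau)\St$ does not exist and $u^+(t)$ has no limit in $U$ as
$t\to\tau^+$.
\end{enumerate}
\end{Theorem}
\Proof In the first case $N(\sigma)\to1+\kappa$. So everything follows from~(\ref{F}),
(\ref{abel}) and~(\ref{riccati}), once we show that $u^+$ has a limit at $\tau^+$.

We translate $\tau$ to $0$ and we use the notations of the proof of Theorem~\ref{main}. Put
$k=F_0(0)$. The function $g=\one_{(0,+\infty)}(F_0-e^{-t}k)$ has no jump, so it belongs to
$H^{2/3}(\R;U)$. Hence $\Xi^{-1}g$ is continuous, and it vanishes for $t\le0$.
By~(\ref{split}), for $t>0$,
\[
\chi u_0=\Xi^{-1}g+\sum_j\Theta_j(t)\la k,\psi_j\ra\psi_j,\qquad
\hat\Theta_j(s)=\frac1{(1+s)\,\Xi_j(s)}\,.
\]
It is sufficient to prove that the functions $\Theta_j$ are uniformly bounded and that each of
them has a limit at $0^+$.

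Put $Z_\pm=(1+\mu_j\pm i\omega)^{1/2}$. In~(\ref{Pi}) we write $|Z_j|^2=Z_+Z_-$ and
$2\re Z_j=Z_++Z_-$. This extends $\Pi_j$ holomorphically to $|\arg\omega|<\pi/4$, where
$\re Z_\pm$ and $|Z_\pm|$ are comparable with $(1+\mu_j+|\omega|)^{1/2}$. As $m$ is bounded,
$|\hat a(p)|\le C(\re p)^{-2}$ and $|\hat b(p)|\le C(\re p)^{-4}$. So the extensions are
bounded uniformly in $j$. By Cauchy's estimates, $\re\Pi_j\ge1/2$ in a sector
$|\arg\omega|<\epsilon$ independent of $j$.

The equality $\Xi_j(i\omega)\Xi_j(-i\omega)=\Pi_j(\omega)$ now continues $1/\Xi_j$ to the
sector $|\arg s|<\pi/2+\epsilon$, with a bound independent of $j$. Let $\mathcal C$ be a fixed
contour in this sector which passes to the right of $0$ and ends with the rays
$\arg s=\pm(\pi+\epsilon)/2$. Then
\[
\Theta_j(t)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^s}{(t+s)\,\Xi_j(s/t)}\dd s .
\]
This gives the uniform bound. As $t\to0^+$ we have $1/\Xi_j(s/t)\to(1+\kappa)^{-1/2}$ for
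$s>0$, hence in the whole sector by Vitali's theorem. So
$\Theta_j(t)\to(1+\kappa)^{-1/2}$.

In the second case, by~(\ref{F}) and~(\ref{abel}) it is sufficient to show that $N$ has no
limit. We have
\[
\log N(e^x)=\frac1\pi\int_\R\frac{\log m(e^\eta)}{\cosh(x-\eta)}\dd\eta .
\]
The function $\log m(e^\eta)$ is bounded and Lipschitz, since
$|\omega m'(\omega)|\le Cm(\omega/4)$. We use the Wiener--Pitt theorem~\cite[Theorem~9.7]{R}:
a bounded uniformly continuous function has a limit at $+\infty$ if this is true of its
convolution with an integrable kernel whose Fourier transform has no real zero. The kernel
$1/\cosh$ has this property. So, if $N$ had a limit then $m$ would have a limit.\fine

\begin{Theorem}\label{range}
For bounded nonnegative weights $a$ and $b$ the following properties are equivalent.
\begin{enumerate}
\item\label{r1} Condition~(\ref{small}) holds.
\item\label{r2} For all $\tau\in[0,T)$ and $\St\in X_0$, $\cB^*P(\tau)\St$ exists, belongs to
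$U$ and satisfies $\cL(\tau,\St)=\|\cB^*P(\tau)\St\|_U^2$.
\item\label{r3} For all $\tau\in[0,T)$ and $\St\in X_0$, the optimal control has a limit
$u^+(\tau^+)$ in $U$ and $\cL(\tau,\St)=\|u^+(\tau^+)\|_U^2$.
\end{enumerate}
\end{Theorem}
Property~\ref{r3} does not mention $\cB^*P$. It follows from the three conclusions
of~\cite{P} (continuity, feedback formula and Riccati equation), whatever meaning is given to
this operator.

\medskip
\Proof We have
\begin{equation}\label{abelian}
e^{-1}\int_0^{1/p}a(s)\dd s\le\hat a(p)=p\int_0^\infty e^{-pr}\int_0^ra(s)\dd s\dd r ,
\end{equation}
and the same for $b$. So~(\ref{small}) is equivalent to $m(\omega)\to1$. In this case $m$ is
bounded, and Theorem~\ref{critical} with $\kappa=0$ gives the properties~\ref{r2}
and~\ref{r3}.

Conversely, let $\tau$ and $\St$ be as in Lemma~\ref{nonzero}. If property~\ref{r2} holds
then~(\ref{F}) shows that $N^{1/2}$ has a finite limit $\ell$ and that
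$\cB^*P(\tau)\St=\ell\,\cF(\tau)\St$. By~(\ref{riccati}), $\ell=1$. If property~\ref{r3} holds
then~(\ref{abel}) and~(\ref{riccati}) give again $N(\sigma)\to1$. Now $m\ge1$, and
$m(\omega)-1\ge(m(\sigma)-1)/4$ for $\sigma/2\le\omega\le\sigma$. So
\[
\log N(\sigma)\ge\frac1{2\pi}\log\Bigl(1+\frac{m(\sigma)-1}4\Bigr).
\]
Hence $m(\sigma)\to1$.\fine

\subsection{Examples}\label{sec:examples}

Only the behavior of the weights near $r=0$ matters, and we specify them there. For the powers
$a=r^\alpha$ and $b=r^\beta$ ($\alpha,\beta\ge0$), Theorem~\ref{range} says
that~(\ref{classical}) holds exactly when $\alpha>1$ and $\beta>3$.

\paragraph{A wrong constant.} Let $r^{-2}\int_0^ra\to a_0$ and $r^{-4}\int_0^rb\to b_0$, with
finite limits. By~(\ref{abelian}), $\kappa=a_0+6b_0$. For
\[
Q=\int_\Omega\bigl[|v|^2+\rho|\nabla v|^2+\rho^3|v'|^2\bigr]\dd x
\]
we get $\kappa=2$. So, in every smooth bounded region and for $\St\in X_0$,
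\[
\cL(\tau,\St)=\tfrac13\|\cB^*P(\tau)\St\|^2_U,\qquad u^+(\tau)=-\tfrac13\cB^*P(\tau)\St .
\]
By Lemma~\ref{nonzero} these quantities are not identically zero. At the later times of an
optimal trajectory $\gamma_0v=u^+$, and~(\ref{feedback}) reduces to $u^+=-\cB^*P\St$. Thus the
closed loop keeps its usual form, but $P$ solves a different equation.

\paragraph{An optimal control without initial value.} Let $a(r)=r(2+\sin\log r)$ and
$b(r)=r^3$. This cost is equivalent to the previous one, but
\[
m(\omega)=\tfrac72+\tfrac12\operatorname{Im}\bigl[\Gamma(2+i)(2\omega)^{-i/2}\bigr]+o(1)
\]
has no limit. The second statement of Theorem~\ref{critical} applies.

\paragraph{The mechanical energy.} Let $a=b=1$. Then $m(\omega)\sim\omega^{3/2}/\sqrt2$ and so
$N(\sigma)\sim\sigma^{3/2}/\sqrt2$. For $\St\in X_0$ the Riccati equation is
\[
\cL(\tau,\St)=\sqrt2\,\Bigl\|\lim_{\sigma\to+\infty}
\sigma^{-3/4}\cB_\sigma^*P(\tau)\St\Bigr\|^2_U .
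\]
For the state of Lemma~\ref{nonzero}, the norm of $\cB^*_\sigma P(\tau)\St$ in
$H^{-1/2}(\partial\Omega)$ is asymptotic to a positive multiple of $\sigma^{3/4}$. When $a=1$
and $b=0$ the same statements hold with the exponent $1/4$ in place of $3/4$.

\section{Relation to earlier work and concluding remarks}\label{sec:comparison}

Bucci~\cite{B} studied a regulator problem for~(\ref{wave}) with controls in $H^1(0,T;U)$ and
a penalty on $u'$. Problem~(\ref{problem}) with $a=b=0$ was solved by Lasiecka, Pandolfi and
Triggiani~\cite{LPT}, who treat the initial value of the control as an additional parameter.
The reduction to an equation with memory in~\cite{P}, which we have used, removes this
parameter. Formula~(\ref{feedback}) shows that the trace of the initial displacement
reappears explicitly at the threshold. Riccati equations for other systems with memory are
derived by Acquistapace and Bucci~\cite{AB,AB2}.

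The Riccati theory for holomorphic semigroups (see~\cite{LT}) relies on a smoothing property
of the map from the control to the observation. By Lemma~\ref{layer} and~(\ref{Pim}), the
transfer function of this map does not even tend to zero along the imaginary axis
when~(\ref{small}) fails. The mechanism at the threshold is the classical Littlewood--Paley
identity. For the heat equation on a half line it reads
\[
\frac12\frac{\rm d}{{\rm d}t}\int_0^\infty x|v|^2\dd x+\int_0^\infty x|v_x|^2\dd x
=\frac12|u|^2 ,
\]
in agreement with the value $\kappa=1/2$ found for $a=r$, $b=0$.

The closest results are those of Staffans~\cite{S} and of M.~Weiss and G.~Weiss~\cite{WW}, for
stable well posed systems on an infinite horizon. Under the assumption that a spectral factor
of the Popov function is regular, they obtain an algebraic Riccati equation in which the
weight of the control is given by the feedthrough of this factor. The examples known to us in
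which this weight differs from the nominal one are delay or transport
systems~\cite{WZ,HJZ}. Eq.~(\ref{anomalous}) is of the same type, for a holomorphic semigroup
in any space dimension. We assume nothing about the exact spectral factor. Moreover
Theorem~\ref{main} covers costs for which the limiting weight does not exist or is infinite.

In the hyperbolic case the usual form of the equation can be recovered by a suitable extension
of $\cB^*P$, see~\cite{BLT}. This is the reason for property~\ref{r3} in Theorem~\ref{range}.
There are also very general formulations in terms of operator nodes, see~\cite{O} and, for
dissipative systems,~\cite{HR}. In the Lur'e form of~\cite{O} the operator in the quadratic
term is a second unknown. For the present problem, formula~(\ref{F}) expresses this operator
through $P$ and the weights.

\subsection{Questions left open}

Our weights depend only on the distance from the boundary, which makes the
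model~(\ref{Pi}) diagonal. Weights which vary along the boundary are not covered. We have not
studied uniqueness for Eq.~(\ref{riccati}), the behavior of the optimal control at $t=T$, or
the extension of the feedback to states which are not regular.

\appendix
\section{The postponed proof of Lemma~\ref{layer}}

In a collar $\rho<\delta$ we use the normal coordinates
$(r,x')\in(0,\delta)\times\partial\Omega$, with $r=\rho$. The metric and the measure differ
from the product ones by factors $1+O(r)$, and
\[
\Delta=\partial_r^2+\Delta_0+(c\,\partial_r+rL)+(rc_1\partial_r+r^2L_1).
\]
Here $c$ is a smooth function and $L$ is a second order differential operator on
$\partial\Omega$, both independent of $r$. The function $c_1$ and the second order tangential
operator $L_1$ depend smoothly on $r$. We put $s=i\omega$ and
\[
w_0=e^{-rZ}\psi,\qquad w_1=-\frac r2\,c\,w_0+\frac14L\bigl(r^2Z^{-1}+rZ^{-2}\bigr)w_0 .
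\]

We say that an expression has \emph{order $k$} if its norm in $U$ is at most
\[
C\bigl\|(1+r|Z|)^n|Z|^kw_0(r)\bigr\|_U
\]
with $C$ and $n$ independent of $r$, $\omega$ and $\psi$. If $M$ is a tangential differential
operator of order $l$ then $r^qMZ^kw_0$ has order $l+k-q$, by the ellipticity of $\Delta_0$.
So $w_1$ has order $-1$ and its gradient has order $0$. Since $\re Z_j\ge|Z_j|/\sqrt2$, an
expression of order $0$ has norm at most $C\||Z|^{-1/2}\psi\|$ in $L^2(0,+\infty;U)$.

We have $\partial_r^2+\Delta_0-\zeta=\partial_r^2-Z^2+O(1)$, where $O(1)$ is a bounded scalar.
A direct computation gives
\[
(\partial_r^2-Z^2)\Bigl[-\frac r2w_0\Bigr]=-\partial_rw_0,\qquad
(\partial_r^2-Z^2)\Bigl[\frac14\bigl(r^2Z^{-1}+rZ^{-2}\bigr)w_0\Bigr]=-rw_0 .
\]
The commutators $[\Delta_0,c]$ and $[\Delta_0,L]$ are differential operators of order $1$ and
$3$. Therefore $(\partial_r^2-Z^2)w_1+(c\,\partial_r+rL)w_0$ has order $0$. So
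$(\Delta-\zeta)(w_0+w_1)$ has order $0$.

Let $\theta(r)$ be smooth, equal to $1$ for $r\le\delta/2$ and supported in $r<\delta$. The
terms which contain $1-\theta$ or a derivative of $\theta$ have every negative order. The
boundary value of $w_0+w_1$ is $\psi$. Hence
\[
D_\zeta\psi=\theta(w_0+w_1)+w_2,\qquad
w_2=(\zeta-A)^{-1}(\Delta-\zeta)\bigl[\theta(w_0+w_1)\bigr].
\]
This is clear for smooth $\psi$, and it extends to $\psi\in U$ by continuity.
By~(\ref{resolvent}),
\begin{equation}\label{rest}
\|D_\zeta\psi\|_H+\|\nabla w_2\|_{L^2}+|\omega|\,\|w_2\|_H\le C\bigl\||Z|^{-1/2}\psi\bigr\| .
\end{equation}

Let $\nabla_0$ be the gradient on $\partial\Omega$. By the definition~(\ref{Pi}),
\[
\|\Pi^{1/2}\psi\|^2=\|\psi\|^2+\int_0^\infty\Bigl[a(r)\bigl(\|\partial_rw_0\|^2
+\|\nabla_0w_0\|^2\bigr)+\omega^2b(r)\|w_0\|^2\Bigr]\dd r .
\]
We compare this with $\|G(i\omega)\psi\|^2$. Apart from the terms in~(\ref{rest}), the
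differences come from $w_1$, from $\theta$ and from the factors $1+O(r)$. They have order $0$
in the gradient, and they are $\omega$ times an expression of order $-1$ in the velocity. By
the triangle inequality, it remains to estimate the norms in $L^2(0,+\infty;U)$ of
\begin{equation}\label{errors}
\sqrt{a(r)}\,(1+r|Z|)^nw_0\qquad\text{and}\qquad
\omega\sqrt{b(r)}\,(1+r|Z|)^n|Z|^{-1}w_0 .
\end{equation}
Either $(1+r|Z_j|)^n\le|Z_j|^{1/2}$ or $(1+r|Z_j|)^n\le|Z_j|^{-2}(1+r|Z_j|)^{5n}$. Hence
\[
(1+r|Z_j|)^ne^{-r\re Z_j}\le|Z_j|^{1/2}e^{-r\re Z_j}+C|Z_j|^{-2}e^{-r\re Z_j/2}.
\]
The first addendum contributes at most $\||Z|^{-1/2}\Pi^{1/2}\psi\|$ to each of the norms
of~(\ref{errors}). The second one contributes at most $C\||Z|^{-1/2}\psi\|$, because the
weights are bounded and $|\omega|\le|Z_j|^2$.

So all the differences are bounded by the right side of~(\ref{layerineq}). This is finite for
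every $\psi\in U$, since $|Z_j|^{-1}\Pi_j(\omega)\le C\la\omega\ra$. Both the assertions of
the lemma follow.\fine

\end{document}
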